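# Topological Generalization Bounds without Information Terms

Claude

*Autonomous unpublished manuscript*

## Abstract

Topological generalization bounds combine the lifetime sums or the magnitude of a training trajectory with a mutual information term, which cannot be evaluated and may be infinite. We show that this term cannot be dropped, even for gradient descent on a smooth loss. It disappears, however, once a data-independent Gaussian regularizer is added to the objective. Every first-order method then satisfies a high-probability bound that depends only on the training sample and the realized trajectory, with no convexity or stability assumption. For smooth losses and full batches, the bound is $n^{-1/2}+\sqrt{1+\boldsymbol E_1}/(n\sigma)$ up to logarithms, where $\boldsymbol E_1$ is the lifetime sum and $\sigma$ is the size of the gradient perturbation per coordinate. A minibatch version covers SGD and Adam. In the overparameterized regime, we determine up to logarithms the best guarantee that any regularizer chosen independently of the learning problem can give, for every shape of trajectory. The answer is a lifetime sum, or equivalently a growth rate of the magnitude function.

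## 1 Introduction

A generalization bound should tell us, from a training run alone, how well the trained model performs on new data. Given a loss $\ell:\mathbb R^d\times\mathcal Z\to\mathbb R$ and a sample $S=(z_1,\dots,z_n)\sim\mu^{\otimes n}$, write

$$\mathcal R(w)=\mathbb E_{z\sim\mu}\,\ell(w,z),\qquad \widehat{\mathcal R}_S(w)=\frac1n\sum_{i=1}^n\ell(w,z_i),\qquad G_S=\mathcal R-\widehat{\mathcal R}_S .$$

An optimizer produces a trajectory $\mathcal W_T=\{w_1,\dots,w_T\}$, on which we wish to control the generalization error $G_S$.

Several works relate this error to a fractal dimension of the trajectory [3, 7, 20]. Andreeva, Dupuis, Sarkar, Birdal and Şimşekli [1] brought this approach to discrete time. Informally, they proved that with probability $1-\zeta$,

$$\max_{w\in\mathcal W_T}G_S(w)\lesssim\sqrt{\frac{\log(1+\boldsymbol E_\alpha(\mathcal W_T))+\mathrm{IT}+\log(1/\zeta)}{n}},\tag{1}$$

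together with a companion bound in terms of positive magnitude. Here $\boldsymbol E_\alpha$ is a lifetime sum from persistent homology, and $\mathrm{IT}$ is the total mutual information between $S$ and $\mathcal W_T$. They identify this last term as the main limitation of their theory. While it is present, one cannot tell whether the topology of the trajectory controls anything by itself.

The closest attempt to remove it is due to Tuci et al. [22]. They assume that the random set $\mathcal W_T$ is stable with parameter $\beta_n$, and bound the expected error by $\beta_n^{1/3}$ times a logarithmic function of the complexity. Their result applies to unperturbed algorithms. However, stability concerns runs on other datasets, and even $\beta_n=1/n$ gives only the rate $n^{-1/3}$.

We take the viewpoint of smoothed analysis [21]. A random function is drawn once and added to the objective, and the optimizer is left unchanged. Since the perturbation is attached to positions rather than iterations, returning to a known region reveals little that is new about the data. What the optimizer can learn is then limited by the geometry of the set it explores.

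Noise is a classical route to generalization [2, 8]. With fresh gradient noise of size $\sigma$ per coordinate, stability gives bounds of order $\sqrt T/(n\sigma)$ [16]. Objective perturbation comes from differential privacy [5], as does Gaussian process noise calibrated to a reproducing kernel norm [11, 24]. The latter works use the global norm, which for our kernels would require more than $d/2$ derivatives of the loss. Example-by-example accounting appears in [9, 10, 19]. Mania et al. [14] exploit similarity between models, but their adaptive bound requires a cover of all the queries that could have been made.

**Contributions.**

- We prove that every first-order method on the regularized objective satisfies, up to logarithms and a minibatch correction,
$$\max_{w\in\mathcal W_T}|G_S(w)|\lesssim\frac1{\sqrt n}+\frac{\sqrt{\text{topological complexity of }\mathcal W_T}}{n\sigma}$$
(Theorem 3.2). Even the smoothness constant in this bound is measured on the run.
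- The proof rests on two new results. The information term can be replaced by a loss-weighted form of magnitude (Theorem 3.3). This quantity is bounded by lifetime sums, with constants independent of $d$ (Theorem 3.4).
- We show that the perturbation is necessary (Proposition 3.5), and that the bound is optimal for every shape of trajectory (Theorem 3.6). In particular, the logarithmic dependence on $\boldsymbol E_\alpha$ in (1) cannot survive the removal of $\mathrm{IT}$ in this setting.

Complete proofs are in the appendix. Throughout, $n\ge2$, all maps are measurable, $c,C>0$ denote absolute constants, and

$$\Lambda_T=\log(eT),\qquad \Lambda=\log(2nT/\zeta),\qquad \zeta\in(0,1).$$

## 2 Technical Background

Let $\mathcal W\subset\mathbb R^d$ be nonempty with at most $T$ points. Distances are Euclidean.

**Lifetime sums.** The lifetimes in degree-zero persistent homology are the edge lengths of a minimum spanning tree (MST). Thus $\boldsymbol E_\alpha(\mathcal W)=\sum_{e\in\mathrm{MST}(\mathcal W)}|e|^\alpha$. For $\alpha>1$ this sum can drop sharply when points are added. As in the definition of the persistent homology dimension [12], we therefore maximize over subsets. We also truncate long edges:

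$$\overline{\boldsymbol E}_\alpha(\mathcal W)=\max_{Y\subseteq\mathcal W}\ \sum_{e\in\mathrm{MST}(Y)}\min(|e|,1)^\alpha .$$

**Magnitude.** The matrix $Z_s=(e^{-s\|w-w'\|})_{w,w'\in\mathcal W}$ is positive definite, and [13]

$$\mathbf{Mag}(s\mathcal W)=\mathbf 1^\top Z_s^{-1}\mathbf 1=\max_{a\ne0}\frac{(\mathbf 1^\top a)^2}{a^\top Z_sa}.\tag{2}$$

It is at most the positive magnitude of [1].

**A common complexity.** Let $N_r(\mathcal W)$ be the largest size of a subset whose points are at mutual distance at least $r$. Set

$$\mathbf C_\alpha(\mathcal W)=\sup_{0<r\le1}r^\alpha N_r(\mathcal W)\in[1,T].$$

**Proposition 2.1.** *For $\alpha\in(0,2]$,*

$$\mathbf C_\alpha\le1+\overline{\boldsymbol E}_\alpha\le\Lambda_T\mathbf C_\alpha,\qquad c\Lambda_T^{-2}\,\mathbf C_\alpha\le\sup_{s\ge1}\frac{\mathbf{Mag}(s\mathcal W)}{s^\alpha}\le C\Lambda_T\,\mathbf C_\alpha .$$

*For $\alpha\ge1$, we also have $\mathbf C_\alpha\le1+2\boldsymbol E_1$.*

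Each statement about $\mathbf C_\alpha$ below can therefore be read in terms of lifetime sums or of magnitude.

**Matérn fields.** The Matérn kernels are the Gaussian mixtures

$$k_\nu(w,w')=\frac1{\Gamma(\nu)}\int_0^\infty s^{\nu-1}e^{-s}\,e^{-\|w-w'\|^2/4s}\,ds.\tag{3}$$

At distance $r$, $k_{1/2}=e^{-r}$ is the kernel of magnitude, and $k_{3/2}=(1+r)e^{-r}$. For $\nu\in(1,3/2]$, let $\xi$ be the centered Gaussian field with covariance $2(\nu-1)k_\nu$. It is continuously differentiable, and $\nabla\xi(w)\sim\mathcal N(0,I_d)$. Lemma A.1 bounds it uniformly on balls.

## 3 Main Theoretical Results

### 3.1 Mathematical setup

**Regularized objectives.** Fix a partition of $\{1,\dots,n\}$ into batches $I$ of size $b$, independent copies $\xi_I$ of $\xi$, and $\sigma>0$. The fields are independent of $S$. Put

$$\Psi_I(w)=\frac1b\sum_{i\in I}\ell_i(w)+\sigma\sqrt{\frac nb}\,\xi_I(w),\qquad \ell_i=\ell(\cdot,z_i).$$

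The average of the $\Psi_I$ is $\widehat{\mathcal R}_S$ plus a regularizer distributed as $\sigma\xi$.

**First-order methods.** At step $t\le T$, the method chooses a point $w_t$ and a batch $I_t$. It then receives $\Psi_{I_t}(w_t)$ and $\nabla\Psi_{I_t}(w_t)$. Its choices are arbitrary functions of the earlier answers and of an independent seed $U$. We write $\mathcal W_t=\{w_1,\dots,w_t\}$.

This model includes SGD, Adam and quasi-Newton methods, with any order of the batches and any number of epochs. Taking $b=1$ allows arbitrary resampling of minibatches.

**Assumption 1.** The loss takes values in $[0,B]$.

The upper bounds require nothing else. For a nonsmooth loss, $\nabla\ell$ may be any fixed map, such as the output of backpropagation. Regularity enters through an observable quantity.

**Definition 3.1 (Empirical smoothness).** For $\gamma\in(0,1]$, let $L_\gamma(\mathcal W)$ be the least number that bounds, for all $w\ne w'$ in $\mathcal W$, the root mean square over $i$ of each of

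$$|\ell_i(w)|,\quad\|\nabla\ell_i(w)\|,\quad\frac{\|\nabla\ell_i(w)-\nabla\ell_i(w')\|}{\|w-w'\|^\gamma},\quad\frac{|\ell_i(w)-\ell_i(w')-\langle\nabla\ell_i(w'),w-w'\rangle|}{\|w-w'\|^{1+\gamma}}.$$

For a singleton, only the first two quantities are used.

Let $\mathcal L_\gamma$ be the class of losses with values in $[0,1]$ whose gradients have norm at most $1$ and are $\gamma$-Hölder with constant $1$. For these losses, $L_\gamma\le1$.

### 3.2 Persistent homology related generalization bounds

**Theorem 3.2.** *Suppose that Assumption 1 holds, and take $\nu=1+1/(4\Lambda_T)$. For every first-order method, with probability at least $1-\zeta$, for all $t\le T$ and $\alpha\in[1,2]$,*

$$\max_{w\in\mathcal W_t}|G_S(w)|\le CB\left(\sqrt{\frac\Lambda n}+\kappa+\frac nb\kappa^2\right),\qquad\kappa=\frac{\Lambda^3\,L_{\alpha/2}(\mathcal W_t)\sqrt{\mathbf C_\alpha(\mathcal W_t)}}{n\sigma}.$$

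*For $\nu=3/2$, the same bound holds with $L_1\sqrt{1+\boldsymbol E_1}$ in place of $L_{\alpha/2}\sqrt{\mathbf C_\alpha}$.*

For full batches, the last term can be omitted because $|G_S|\le B$. Compared with the fresh-noise rate $\sqrt T/(n\sigma)$, the complexity of the trajectory has replaced the number of iterations.

For instance, suppose that every step of a full-batch run lowers the objective by at least $\|w_{t+1}-w_t\|^2/(2\eta)$, with total decrease $\Delta$. By Cauchy–Schwarz, $\boldsymbol E_1\le\sqrt{2\eta T\Delta}$. On any loss in $\mathcal L_1$, the bound then grows only as $(\eta T\Delta)^{1/4}$, up to logarithms.

The gradient of the regularizer has norm about $\varepsilon=\sigma\sqrt d$. The full-batch bound is thus informative when $d\,\mathbf C_\alpha\ll n^2\varepsilon^2$, which allows $d\gg n$.

### 3.3 Loss magnitude and related generalization bounds

The *jet* of $f$ on $\mathcal W$ is the vector $\mathcal J_{\mathcal W}f=(f(w),\nabla f(w))_{w\in\mathcal W}$. A *jet functional* $\lambda$ is a linear form in this vector. Let $K_{\mathcal W}$ be the covariance matrix of $\mathcal J_{\mathcal W}\xi$, which is invertible by Lemma A.1. Put

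$$\|f\|_{\mathcal W}^2=(\mathcal J_{\mathcal W}f)^\top K_{\mathcal W}^{-1}\mathcal J_{\mathcal W}f=\max_{\lambda\ne0}\frac{(\lambda f)^2}{\operatorname{Var}(\lambda\xi)},\qquad\mathbf{LMag}_S(\mathcal W)=\frac1n\sum_{i=1}^n\|\ell_i\|_{\mathcal W}^2.\tag{4}$$

We call $\mathbf{LMag}_S$ the *loss magnitude*. It is formula (2) with a smoother kernel, and with the jets of the losses in place of $\mathbf 1$. Both quantities in (4) are nondecreasing in $\mathcal W$.

**Theorem 3.3.** *Suppose that Assumption 1 holds and $\nu\in(1,3/2]$. Let $\beta_t$ be the fraction of indices $i$ with $\|\ell_i\|_{\mathcal W_t}^2>c\,nb\sigma^2/\Lambda$. For every first-order method, with probability at least $1-\zeta$, for all $t\le T$,*

$$\max_{w\in\mathcal W_t}|G_S(w)|\le CB\left(\sqrt{\frac\Lambda n\left(1+\frac{\mathbf{LMag}_S(\mathcal W_t)}{n\sigma^2}\right)}+\beta_t\right).$$

*Proof sketch.* The run is equivalent to a sequence of Gaussian measurements, in which the total exposure of an example $z$ is controlled by $\|\ell(\cdot,z)\|_{\mathcal W_t}^2$. Exchanging a training example with a fresh one bounds the error in terms of both exposures. The exposure of a fresh example is not observable. We show that it is dominated by that of the sample, because an example cannot be recognized before it has been exposed. See Appendix B.1.

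The second ingredient is deterministic.

**Theorem 3.4.** *Let $\nu\in(1,3/2]$, $\gamma\in(0,1]$ and $\alpha=2(1+\gamma-\nu)>0$. In every dimension, if $|\mathcal W|\le T$, then*

$$\mathbf{LMag}_S(\mathcal W)\le\frac{C\Lambda_T^4}{\alpha(\nu-1)}\,L_\gamma(\mathcal W)^2\,\mathbf C_\alpha(\mathcal W).$$

*Proof sketch.* We extend each loss by its Taylor polynomials on the Voronoi cells of $\mathcal W$, and split the extension into scales with the heat semigroup. The norm of each piece is controlled by the Wills functional of $\mathcal W$, which counts the points distinguishable at that scale. See Appendices B.2 and B.3.

### 3.4 Lower bounds

Without a perturbation, a simple trajectory does not prevent overfitting.

**Proposition 3.5.** *There are absolute constants $c,\eta>0$ with the following property. For every $n$, there are a loss in $\mathcal L_1$ on $\mathbb R^{20n}$, a distribution $\mu$ and $T=O(\log n)$ such that gradient descent on $\widehat{\mathcal R}_S$, started at $0$ with step $\eta$, satisfies, for every $S$,*

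$$\boldsymbol E_1(\mathcal W_T)\le2,\qquad G_S(w_T)\ge c .$$

We next ask what the best perturbation can achieve on a prescribed shape. Fix a nonempty finite set $X\subset\mathbb R^d$, put $T=|X|+1$, and define

$$\mathfrak G_\alpha(X,n,\varepsilon)=\inf_{\xi'}\ \sup\ \mathbb E\max_{t\le T}|G_S(w_t)|.$$

The infimum runs over all random differentiable regularizers $\xi'$, independent of the data, with $\sup_w\mathbb E\|\nabla\xi'(w)\|^2\le\varepsilon^2$. They may be non-Gaussian and may be tailored to $X$. The supremum runs over all distributions, all losses in $\mathcal L_{\alpha/2}$, and all first-order methods on $\widehat{\mathcal R}_S+\xi'$ whose first $T-1$ iterates form an isometric copy of $X$.

**Theorem 3.6.** *Let $d>6n$, $\alpha\in[1,2]$ and $\varepsilon\in(0,1]$. For every nonempty finite $X\subset\mathbb R^d$,*

$$c\,\min\left\{1,\frac{\sqrt{d\,\mathbf C_\alpha(X)}}{n\varepsilon}\right\}\le\mathfrak G_\alpha(X,n,\varepsilon)\le C\log^3(nT)\,\min\left\{1,\frac{\sqrt{d\,\mathbf C_\alpha(X)}}{n\varepsilon}\right\}.$$

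No other invariant of the shape can therefore improve on lifetime sums by more than logarithms in this setting. The regularity of the loss selects the exponent: $\alpha=2$ for Lipschitz gradients, and $\alpha=1$ for $\tfrac12$-Hölder gradients.

**Remark 3.7 (The role of dimension).** Take losses in $\mathcal L_1$ and iterates in a compact set $A$. If $\dim_{\mathrm{PH}}A<2$, then $\mathbf C_2(\mathcal W_T)$ is bounded, and training time enters Theorem 3.2 only through logarithms. If $\dim_{\mathrm{PH}}A>2$, then $\mathbf C_2$ is unbounded on finite subsets of $A$, since $\dim_{\mathrm{PH}}$ equals the upper box dimension [12]. For $d>6n$, Theorem 3.6 then gives a constant error against every regularizer, using one additional iterate.

## 4 Computational Considerations

**Evaluating the bound.** The lifetime sum $\boldsymbol E_1$ requires one MST. The constant $L_\gamma$ is read from the per-example losses and gradients at the iterates.

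For $\mathbf C_\alpha$, run a farthest-point traversal with insertion distances $r_2\ge r_3\ge\cdots$, and set $r_1=1$. For $k\ge2$, we have $N_{r_k}\ge k$, and $N_r<k$ whenever $r>2r_k$. Hence $\max_k k\min(r_k,1)^\alpha$ is within a factor $4$ of $\mathbf C_\alpha$.

**Sampling the regularizer.** Only its jets at the iterates are needed. They can be drawn sequentially by Gaussian conditioning, as in Appendix B.1.

## 5 Conclusion

On a randomly regularized objective, the topological complexity of a trajectory bounds the generalization error with no information term. Lifetime sums and magnitude give the same guarantee up to logarithms, and this guarantee is optimal for every shape.

**Limitations & future work.** Our bounds use the whole trajectory in the Euclidean metric, whereas [1] also treats final windows and loss-based pseudometrics. They do not explain the correlations observed there for unperturbed runs. Theorem 3.6 concerns general full-batch methods and regularizers chosen before the loss, so a specific optimizer may do better. We have not optimized the constants, the logarithms, the minibatch term or the cost of sampling, and we report no experiments.

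# Appendix

Appendix A collects standard facts. Appendix B proves the results of the paper.

## A Additional technical background

**Lemma A.1.** *The field $\xi$ has a $C^1$ version, $\nabla\xi(w)\sim\mathcal N(0,I_d)$, and $K_{\mathcal W}$ is invertible. For $R\ge1$,*

$$\mathbb E\sup_{\|w\|\le R}\big(|\xi(w)|+\|\nabla\xi(w)\|\big)\le C\sqrt{d\left(\log(2R)+\tfrac1{\nu-1}\right)}.$$

*Proof.* By (3), the spectral measure of $k_\nu$ is the law of $g/\sqrt{2s}$, where $g$ is standard Gaussian and $s\sim\mathrm{Gamma}(\nu)$ is independent of $g$. This law has covariance $I_d/(2(\nu-1))$. It also has a positive density, so every nonzero jet functional of $\xi$ has positive variance. For a unit vector $v$,

$$\mathbb E\langle v,\nabla\xi(w+h)-\nabla\xi(w)\rangle^2\le C(\nu-1)\,\mathbb E\min(s^{-1},\|h\|^2s^{-2})\le C\|h\|^{2(\nu-1)}.$$

Kolmogorov's criterion gives the $C^1$ version. The processes $\xi(w)$ and $\langle v,\nabla\xi(w)\rangle$ have variance at most $1$. Their metric entropy at scale $\delta\le1$ is at most $Cd\,(\log(2R)+(\nu-1)^{-1}\log(C/\delta))$. Dudley's inequality concludes. ∎

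The lower bounds use two further objects.

**Codes.** *The space $\mathbb R^{6m}$ contains $2^m$ unit vectors at mutual distance at least $1$.* Indeed, by Hoeffding's inequality, a greedy choice gives $e^{6m/8}\ge2^m$ sign vectors, any two of which differ in at least a quarter of their coordinates. It remains to normalize them.

**Bumps.** We fix a smooth radial function $\phi$ with values in $[0,1]$, equal to $1$ for $\|x\|\le1/8$ and to $0$ for $\|x\|\ge1/4$. Its gradient and the operator norm of its Hessian are bounded independently of the dimension.

## B Omitted proofs of the theoretical results

### B.1 Proof of Theorem 3.3

We may assume $\Lambda\le n$, since the bound is otherwise trivial.

**Step 1: Gaussian measurements.** Let $\mathcal V$ be the set of points queried on batch $I_t$ before step $t$. Suppose that $w_t\notin\mathcal V$. Treating these points as fixed, let $P_t$ be the regression matrix of $\mathcal J_{w_t}\xi$ on $\mathcal J_{\mathcal V}\xi$, and let $\Sigma_t$ be the residual covariance. Put

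$$D_tf=\Sigma_t^{-1/2}(\mathcal J_{w_t}f-P_t\mathcal J_{\mathcal V}f),\qquad\psi_t(z)=\frac{D_t\ell(\cdot,z)}{\sigma\sqrt{nb}}.$$

Given the earlier answers, the answer at step $t$ is equivalent to

$$y_t=\sum_{i\in I_t}\psi_t(z_i)+g_t,\qquad g_t=D_t\xi_{I_t}.$$

Each query is determined by the past. By induction, given $S$ and the past, the fields have their usual Gaussian conditional laws given the observed jets. Hence $g_t$ is conditionally standard Gaussian. If $w_t\in\mathcal V$, the answer is already known. We then set $\psi_t=0$ and let $y_t=g_t$ be independent standard Gaussian noise.

Let $\omega=(U,y_1,\dots,y_T)$ and $\mathcal F_t=\sigma(U,y_1,\dots,y_{t-1})$. Then $w_t$, $I_t$ and the function $\psi_t$ are $\mathcal F_t$-measurable. So is the *exposure*

$$v_{i,t}(z)=\sum_{s\le t:\ i\in I_s}\|\psi_s(z)\|^2\le\frac{\|\ell(\cdot,z)\|^2_{\mathcal W_t}}{nb\sigma^2}.\tag{5}$$

The inequality follows from the block Cholesky factorization of the covariance on the points queried on that batch, and from the monotonicity of (4).

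**Step 2: likelihood ratios.** Let $z\sim\mu$ be independent of $(S,\omega)$. For a function $Y(S,z,\omega)$, let $Y^{(i)}$ be its value after exchanging $z_i$ and $z$, with $\omega$ held fixed. Put $\Delta_{i,s}=\psi_s(z)-\psi_s(z_i)$ and

$$Q_{i,t}=\prod_{s<t:\ i\in I_s}\exp\left(\langle\Delta_{i,s},g_s\rangle-\tfrac12\|\Delta_{i,s}\|^2\right).$$

This is the likelihood ratio of the exchange on $\mathcal F_t$. Therefore $Q_{i,t}^{(i)}=1/Q_{i,t}$, and for bounded $(S,z,\mathcal F_t)$-measurable $Y$,

$$\mathbb E\,Y^{(i)}=\mathbb E[Q_{i,t}Y].\tag{6}$$

Let $u_0=c/\Lambda$ with $c\le1$ small, and let $\bar v=\min(v,u_0)$. Realize $g_s$ as the increment of a Brownian motion over $[s-1,s]$. Given $(S,z)$, this makes $Q_{i,t}$ the value at time $t-1$ of a continuous exponential martingale. Freeze this martingale at the start of the first step $s$ with $\max\{v_{i,s}(z),v_{i,s}(z_i)\}>u_0$, or as soon as its logarithm reaches $\pm1$. Call the result $\widetilde Q_i$.

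A continuous martingale started at $0$ reaches $\pm x$ before its quadratic variation exceeds $q$ with probability at most $2e^{-x^2/2q}$. The quadratic variation of $\log\widetilde Q_i$ is at most $4u_0$. Hence the second kind of freezing occurs for some $i$ with probability at most $2ne^{-1/(32u_0)}$.

Next let $M=\frac1n\sum_i(\widetilde Q_i-1)$. Only $b$ of its terms move during each step. By Cauchy–Schwarz, its quadratic variation at time $t-1$ is at most $2e^2V_t\le1$, where

$$V_t=\frac b{n^2}\sum_i\big(\bar v_{i,t}(z)+\bar v_{i,t}(z_i)\big).$$

Apply the same inequality to $M$ with $q=2^j/n$, for $0\le j\le\lceil\log_2n\rceil$. We obtain an event $\Omega_1$, of probability at least $1-e^{-9\Lambda}$, on which the following hold for all $i,t$:

- **(a)** If $v_{i,t-1}(z)$ and $v_{i,t-1}(z_i)$ are at most $u_0$, then $Q_{i,t}=\widetilde Q_i(t-1)\in[1/e,e]$.
- **(b)** $|M(t-1)|\le C\sqrt{\Lambda(V_t+1/n)}$.

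**Step 3: the sample controls the exposure of the population.** Fix $u\le u_0$. Let $\tau_i(x)=\min\{t:v_{i,t}(x)>u\}$, with $\min\emptyset=\infty$, and let $X_{t,i}=\mathbb 1\{\tau_i(z_i)=t\}$. Order the pairs $(t,i)$ lexicographically. Let $\mathcal G_{t,i}$ be generated by $\mathcal F_t$ and the earlier variables $X_{s,j}$, and put $\pi_{t,i}=\mathbb E[X_{t,i}\mid\mathcal G_{t,i}]$.

Take $E\in\mathcal G_{t,i}$. The event $E\cap\{\tau_i(z_i)\ge t,\ \tau_i(z)\ge t\}$ is invariant under the exchange, because on it $X_{s,i}=0$ for $s<t$ in either order. By (6) and (a),

$$\begin{aligned}\mathbb P(E,\ \tau_i(z_i)=t)&\ge\mathbb P(E,\ \tau_i(z_i)=t,\ \tau_i(z)\ge t)\\&=\mathbb E[Q_{i,t};\,E,\ \tau_i(z)=t,\ \tau_i(z_i)\ge t]\\&\ge e^{-1}\,\mathbb P(E,\ \tau_i(z)=t,\ \tau_i(z_i)\ge t,\ \Omega_1).\end{aligned}$$

Since $z$ is independent of $\mathcal G_{t,i}$, this gives

$$e\,\pi_{t,i}\ge\mu\{\tau_i=t\}\,\mathbb 1\{\tau_i(z_i)\ge t\}-\mathbb P(\Omega_1^c\mid\mathcal G_{t,i}).$$

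We sum this inequality over $i$ and up to time $t$, using three facts.

- By Markov's inequality, the last terms add up to at most $1$, except with probability $nTe^{-9\Lambda}$.
- The process $\exp\sum(\pi_{t,i}/2-X_{t,i})$ is a supermartingale. So all partial sums satisfy $\sum\pi\le2\sum X+18\Lambda$, except with probability $e^{-9\Lambda}$.
- We have $\sum_{s\le t}\mu\{\tau_i=s\}\mathbb 1\{\tau_i(z_i)\ge s\}\ge\mu\{\tau_i\le t\}-\mathbb 1\{\tau_i(z_i)\le t\}$.

Thus, except with probability $e^{-8\Lambda}$, for all $t$,

$$\sum_i\mu\{v_{i,t}>u\}\le C\big(\#\{i:v_{i,t}(z_i)>u\}+\Lambda\big).\tag{7}$$

Let $\Omega_2$ be the event that (7) holds at every level $u_j=2^{-j}u_0$, for $0\le j\le J=\lceil\log_2n\rceil$. It depends only on $(S,\omega)$, and $\mathbb P(\Omega_1\cap\Omega_2)\ge1-e^{-6\Lambda}$. Since $\bar v-u_J\le\sum_{j=1}^Ju_j\mathbb 1\{v>u_j\}\le2\bar v$, on $\Omega_2$ we also have

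$$\sum_i\int\bar v_{i,t}\,d\mu\le C\Big(1+\sum_i\bar v_{i,t}(z_i)\Big).\tag{8}$$

**Step 4: concentration.** This step follows the exchangeable-pair method of [4]. Fix $t$ and drop it from the notation. Let $f$ be $\ell(w_t,\cdot)/B$ or $1-\ell(w_t,\cdot)/B$. Set

$$G=\int f\,d\mu-\frac1n\sum_if(z_i),\qquad\beta=\frac{\#\{i:v_i(z_i)>u_0\}}n,$$

$$a_i=\frac{\Lambda b}{n^2}\bar v_i(z_i)\le\frac1n,\qquad A=\frac\Lambda n+\sum_ia_i\le2 .$$

Let $\chi_i$ be the indicator that $v_i(z)\le u_0$, $v_i(z_i)\le u_0$ and $Q_i\in[1/e,e]$. It is invariant under the $i$-th exchange. For any $(S,\mathcal F_t)$-measurable $H$ with values in $[0,e^{2\Lambda}]$, (6) gives

$$\mathbb E[\chi_i(f(z)-f(z_i))H]=\mathbb E[\chi_i(1-Q_i)f(z)H]+\mathbb E[\chi_if(z_i)(H^{(i)}-H)].$$

Averaging over $i$ yields

$$\mathbb E[GH]\le\mathbb E[WH]+\frac1n\sum_i\mathbb E(H^{(i)}-H)_+,\qquad W=\frac1n\sum_i(1-\chi_i)+\Big|\frac1n\sum_i\chi_i(1-Q_i)\Big|.$$

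We always have $W\le2$. On $\Omega_1$, (a) and (b) give

$$W\le3\beta+\frac3n\sum_i\mathbb 1\{v_i(z)>u_0\}+C\sqrt{\Lambda(V_t+1/n)}.$$

On $\Omega_2$, by (7), (8) and Jensen's inequality, the integral of the right side over $z$ is at most $D:=C_1(\beta+\sqrt A)$, with $C_1$ absolute. Therefore

$$\mathbb E[(G-D)H]\le2e^{-4\Lambda}+\frac1n\sum_i\mathbb E(H^{(i)}-H)_+.\tag{9}$$

Let $Z=G-D-2\sqrt{\Lambda/n}$. An exchange moves $G$ and $\beta$ by at most $1/n$, and lowers $\sqrt A$ by at most $a_i/\sqrt A$. So $Z^{(i)}-Z\le d_i:=(1+C_1)/n+C_1a_i/\sqrt A$. With $C_2=1+3C_1$,

$$d_i\le\frac{C_2}{\sqrt{n\Lambda}},\qquad\sum_id_i\le C_2 .$$

Choose $\theta=\sqrt{n\Lambda}/C_2$ and $H=\min(e^{\theta Z},e^{2\Lambda})$. Then $(H^{(i)}-H)_+\le2\theta d_iH$, and (9) gives $\mathbb E[ZH]\le2e^{-4\Lambda}$. Since $\theta ZH\ge-1/e$ and $\theta\le n$,

$$2\Lambda e^{2\Lambda}\,\mathbb P(\theta Z\ge2\Lambda)\le e^{-1}+2\theta e^{-4\Lambda}\le1 .$$

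Hence $G\le C(\beta+\sqrt A)$, except with probability $e^{-2\Lambda}$. By (5), $\beta\le\beta_t$ and $\sum_ia_i\le\Lambda\,\mathbf{LMag}_S(\mathcal W_t)/(n\sigma)^2$. These upper bounds are nondecreasing in $t$. A union bound over $t$ and the two choices of $f$ completes the proof. ∎

### B.2 Gaussian smoothing and the Wills functional

Let $p_r$ be the density of $\mathcal N(0,r^2I_d)$. Let $\Pi(u)$ be the point of $\mathcal W$ nearest to $u$, with ties broken in a fixed way. For a standard Gaussian vector $g$, put

$$\mathcal S_r(\mathcal W)=\int\max_{w\in\mathcal W}p_r(u-w)\,du=\sum_{w\in\mathcal W}\mathbb P\big(\Pi(w+rg)=w\big)\in[1,T].$$

This is a rescaled Wills functional. Estimates like the next one are classical [17, 23].

**Lemma B.1.** $\mathcal S_r(\mathcal W)\le5N_{r/\sqrt{\Lambda_T}}(\mathcal W)$.

*Proof.* A maximal separated set splits $\mathcal W$ into at most $N_{r/\sqrt{\Lambda_T}}$ clusters of radius $r/\sqrt{\Lambda_T}$. A cluster with center $x$ contributes at most

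$$\mathbb E\max_we^{\langle g,w-x\rangle/r}\le\Big(\sum_w\mathbb E\,e^{\Lambda_T\langle g,w-x\rangle/r}\Big)^{1/\Lambda_T}\le e^{3/2}.\qquad∎$$

For a kernel $k$ and a jet functional $\lambda$ on $\mathcal W$, write $k[\lambda]$ for the result of applying $\lambda$ in both variables.

**Lemma B.2.** *There are positive semidefinite kernels $q_r$, for $0<r\le1$, with the following properties.*

*(i) For every $F$ of at most linear growth,*

$$|\lambda(F*p_r)|^2\le q_r[\lambda]\int F(u)^2\max_{w\in\mathcal W}p_r(u-w)\,du .$$

*(ii) For $\nu\in[1/2,3/2]$, provided $\lambda$ involves no gradients when $\nu\le1$,*

$$\int_0^1r^{2\nu}q_r[\lambda]\,\frac{dr}r\le C\,k_\nu[\lambda].$$

*Proof.* Let $\vartheta(x)=3(1-x)_+^2$. On $\mathbb R^d\times(0,\infty)$, define

$$\Phi_w(u,x)=\vartheta\big(x/p_r(u-w)\big),\qquad q_r(w,w')=\langle\Phi_w,\Phi_{w'}\rangle_{L^2}.$$

The Mellin transform of $\vartheta$ is $6/(y(y+1)(y+2))$. By the Mellin–Plancherel formula, for $a,a'>0$,

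$$\int_0^\infty\vartheta(x/a)\,\vartheta(x/a')\,dx=\int_{\mathbb R}m(\tau)\,a^{1/2+i\tau}(a')^{1/2-i\tau}\,d\tau,$$

where $0\le m(\tau)\le C(1+|\tau|)^{-6}$. Take $a=p_r(u-w)$ and $a'=p_r(u-w')$, and integrate over $u$. The Gaussian integral gives

$$q_r(w,w')=\int_{\mathbb R}m(\tau)\exp\left(-\frac{(\tfrac14+\tau^2)\|w-w'\|^2}{2r^2}\right)d\tau.\tag{10}$$

This expression does not depend on $d$.

The kernel $q_r$ is $C^2$, so $w\mapsto\Phi_w$ is differentiable in $L^2$. As $\vartheta$ is $C^1$, this derivative agrees with the pointwise one. Consequently $\|\lambda\Phi\|_{L^2}^2=q_r[\lambda]$, and $\lambda\Phi$ vanishes where $x>\max_wp_r(u-w)$. Since $\int_0^\infty\Phi_w(u,x)\,dx=p_r(u-w)$,

$$\lambda(F*p_r)=\iint F(u)\,(\lambda\Phi)(u,x)\,dx\,du .$$

Cauchy–Schwarz on the support of $\lambda\Phi$ proves (i).

For (ii), let $e_s(w,w')=e^{-\|w-w'\|^2/4s}$, so that $e_s[\lambda]\ge0$. In (10), substitute $s=r^2/(\frac12+2\tau^2)\le2$. Then

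$$\int_0^1r^{2\nu}q_r[\lambda]\,\frac{dr}r\le\frac12\int_{\mathbb R}m(\tau)\left(\tfrac12+2\tau^2\right)^\nu d\tau\ \int_0^2s^{\nu-1}e_s[\lambda]\,ds .$$

The first integral on the right is bounded, and the second is at most $Ck_\nu[\lambda]$ by (3). ∎

### B.3 Proofs of Theorems 3.4 and 3.2

**Proof of Theorem 3.4.** For $f=\ell_i$, define

$$P_w(u)=f(w)+\langle\nabla f(w),u-w\rangle,\qquad F(u)=P_{\Pi(u)}(u).$$

Put $F_r=F$ for $r\in(1/2,1]$, and $F_r=F-F*p_{\sqrt3r}$ for $r\le1/2$. For $r_0\in(1/2,1]$ and $r_j=2^{-j}r_0$, the following sum telescopes:

$$\sum_{j=0}^JF_{r_j}*p_{r_j}=F*p_{r_J}.$$

The function $F$ has linear growth and equals $P_w$ near each $w\in\mathcal W$. So the jet of the right side on $\mathcal W$ converges to that of $f$. Apply $\lambda$, take absolute values, and average over $r_0$ with weight $dr_0/r_0$. This gives

$$|\lambda f|\le\frac1{\log2}\int_0^1|\lambda(F_r*p_r)|\,\frac{dr}r .$$

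Now use Lemma B.2, Cauchy–Schwarz, and $\operatorname{Var}(\lambda\xi)=2(\nu-1)k_\nu[\lambda]$. Maximizing over $\lambda$ and then averaging over $i$, we obtain

$$\mathbf{LMag}_S(\mathcal W)\le\frac C{\nu-1}\int_0^1r^{-2\nu}A(r)\,\frac{dr}r,\qquad A(r)=\sum_w\mathbb E\big[|F_r(w+rg)|_S^2;\ \Pi(w+rg)=w\big].\tag{11}$$

Here $|\cdot|_S$ denotes the root mean square over $i$.

To bound $A(r)$, fix $w$ and write $L=L_\gamma(\mathcal W)$. Consider the following linear maps of $v$, for $w'\ne w$:

$$\langle w'-w,v\rangle,\qquad n^{-1/2}\big(\langle\nabla\ell_i(w)-\nabla\ell_i(w'),v\rangle\big)_i,\qquad n^{-1/2}\big(\langle\nabla\ell_i(w),v\rangle\big)_i .$$

There are at most $2T$ of them. Let $\Xi(v)$ be the maximum of $1$ and of the ratios $\|Mv\|/\|M\|_{\mathrm{HS}}$ over the nonzero maps $M$ in this list. Each ratio is $1$-Lipschitz and has Gaussian mean at most $1$. So for a standard Gaussian $\tilde g$, we have $\mathbb P(\Xi(\tilde g)>1+x)\le2Te^{-x^2/2}$. Truncating at $C\sqrt{\Lambda_T}$ shows that, for every event $E$,

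$$\mathbb E[\Xi(\tilde g)^4;E]\le C\Lambda_T^2\big(\mathbb P(E)+1/T\big).\tag{12}$$

Suppose first that $r\le1/2$. Gaussian smoothing preserves affine functions. Hence, on the event $\Pi(w+rg)=w$,

$$F_r(w+rg)=\mathbb E_{g'}\,(P_w-F)(w+2r\tilde g),\qquad\tilde g=\frac{g+\sqrt3g'}2,$$

where $g'$ is an independent standard Gaussian. Let $w'=\Pi(w+2r\tilde g)$. Comparing the distances to $w$ and $w'$ gives $\|w'-w\|^2\le4r\langle w'-w,\tilde g\rangle$, so $\|w'-w\|\le4r\,\Xi(\tilde g)$. By Definition 3.1,

$$|(P_w-P_{w'})(w+2r\tilde g)|_S\le L\|w-w'\|^{1+\gamma}+2r\,\Xi(\tilde g)\,L\|w-w'\|^\gamma\le24L\,\big(r\,\Xi(\tilde g)\big)^{1+\gamma}.$$

If instead $r>1/2$, then $|F_r(w+rg)|_S\le2L\,\Xi(g)$ on the same event. In both cases, Jensen's inequality, (12) and $\mathcal S_r\ge1$ give

$$A(r)\le CL^2\Lambda_T^2\,r^{2+2\gamma}\,\mathcal S_r .$$

Finally, use $\mathcal S_r\le T$ for $r\le T^{-1/\alpha}$, and Lemma B.1 for larger $r$. Since $\alpha<2$,

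$$\int_0^1r^\alpha\mathcal S_r\,\frac{dr}r\le\frac1\alpha+5\Lambda_T^{\alpha/2}\,\mathbf C_\alpha\,\frac{\log T}\alpha\le\frac{C\Lambda_T^2\,\mathbf C_\alpha}\alpha .$$

Substitution in (11) proves the theorem. ∎

**Proof of Theorem 3.2.** Apply Theorem 3.4 with $\gamma=\alpha/2$. The resulting exponent is $\alpha'=\alpha-1/(2\Lambda_T)\ge1/2$. We have $r^{\alpha'}\le e\,r^\alpha$ for $r\ge T^{-2}$, and $r^{\alpha'}N_r\le1$ for $r<T^{-2}$. So $\mathbf C_{\alpha'}\le e\,\mathbf C_\alpha$, and

$$\mathbf{LMag}_S\le C\Lambda_T^5\,L_{\alpha/2}^2\,\mathbf C_\alpha .$$

For $\nu=3/2$, take $\gamma=1$ and use $\mathbf C_1\le1+2\boldsymbol E_1$. In both cases, Markov's inequality gives

$$\beta_t\le\frac{C\Lambda\,\mathbf{LMag}_S(\mathcal W_t)}{nb\sigma^2}\le C\,\frac nb\,\kappa^2 .$$

Theorem 3.3 concludes. ∎

### B.4 Proof of Proposition 2.1

An $r$-separated set with $r\le1$ gives $(N_r-1)r^\alpha\le\overline{\boldsymbol E}_\alpha$, so $\mathbf C_\alpha\le1+\overline{\boldsymbol E}_\alpha$.

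Conversely, let $l_k$ be the length of the $k$-th longest edge in an MST of $Y\subseteq\mathcal W$. Removing the $k$ longest edges leaves $k+1$ components at mutual distance at least $l_k$. Hence $\min(l_k,1)^\alpha\le\mathbf C_\alpha/(k+1)$. Summing gives $1+\overline{\boldsymbol E}_\alpha\le\Lambda_T\mathbf C_\alpha$.

Traversing an MST of $\mathcal W$ twice and skipping the points outside $Y$ gives a path through $Y$ of length at most $2\boldsymbol E_1(\mathcal W)$. Thus $\overline{\boldsymbol E}_\alpha\le\overline{\boldsymbol E}_1\le2\boldsymbol E_1$ for $\alpha\ge1$.

For magnitude, take $s=\Lambda_T/r$ in (2), and let $a$ be the indicator of a largest $r$-separated set. Then $a^\top Z_sa\le2N_r$, so $\mathbf{Mag}(s\mathcal W)\ge N_r/2$. This proves the lower bound.

The upper bound is in the spirit of [15]. Apply Lemma B.2 to $s\mathcal W$, with $F=1$, $\nu=1/2$ and $r\in[1/2,1]$. By (2) and Lemma B.1,

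$$\mathbf{Mag}(s\mathcal W)\le C\sup_{1/2\le r\le1}\mathcal S_r(s\mathcal W)\le CN_{1/(2s\sqrt{\Lambda_T})}(\mathcal W)\le C\Lambda_T\,s^\alpha\,\mathbf C_\alpha(\mathcal W).\qquad∎$$

### B.5 Proof of Proposition 3.5

The idea of encoding the sample in an iterate appears in [18].

Let $\mu$ be uniform on $\{1,\dots,2n\}$. There are at most $2^{3n}$ possible empirical distributions $p\in\mathbb R^{2n}$. Assign to them unit vectors $q_p\in\mathbb R^{18n}$ at mutual distance at least $1$.

Let $J$ be the least positive integer with $2^J\ge n(2J+2)$. Put $h=1/(2J+2)$ and $\delta=2^{-J}\le h/n$. For $w=(a,v)\in\mathbb R^{2n}\times\mathbb R^{18n}$, define

$$f(w,z)=-ha_z-\tfrac12\|v\|^2-\delta^2\sum_p\langle v,q_p\rangle\,\phi\Big(\frac{a-hp}\delta\Big)+\sum_p\phi(v-q_p)\,\mathbb 1\{p_z=0\}.$$

Within each sum the supports are disjoint. So $f$ and its first two derivatives are bounded by an absolute constant for $\|w\|\le4$. For a large absolute $\eta$, the loss $\ell=\frac12+\eta^{-1}\phi(w/16)f$ therefore belongs to $\mathcal L_1$. In the region $\|w\|<2$, a gradient step of size $\eta$ on $\ell$ is a unit step on $f$.

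Let $\hat p$ be the empirical distribution of $S$. For integers $k\ne1$, the point $kh\hat p$ is at distance at least $h/\sqrt{2n}>\delta/4$ from every $hp$. The last sum vanishes for $\|v\|<3/4$. Hence $w_1=0$, $w_2=(h\hat p,0)$, and

$$w_{3+j}=\big((2+j)h\hat p,\ 2^j\delta^2q_{\hat p}\big),\qquad0\le j\le2J .$$

This path has length at most $2$ and ends at $w_T=(\hat p,q_{\hat p})$. There,

$$\eta\,G_S(w_T)=\Big(\|\hat p\|^2-\frac1{2n}\Big)+\mu\{z:\hat p_z=0\}\ge\frac12.\qquad∎$$

### B.6 Proof of Theorem 3.6

**Upper bound.** Use Theorem 3.2 with $b=n$, $\sigma=\varepsilon/\sqrt d$ and $\zeta=1/n$. We have $\mathbf C_\alpha(\mathcal W_T)\le\mathbf C_\alpha(X)+1$ and $L_{\alpha/2}\le1$. The term $\sqrt{\Lambda/n}$ and the failure probability are absorbed, because $\sqrt d/(n\varepsilon)\ge n^{-1/2}$.

**Lower bound.** We use a linear reconstruction argument, in the tradition of [6]. Fix an admissible $\xi'$ and $r\in(0,1]$. Let $x_1,\dots,x_k\in X$ be $r$-separated, with $k=N_r(X)$, and put $\gamma=\alpha/2$.

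*The problem.* Let $x_0\in X$ have the largest first coordinate. Since $d>6n$, there are unit vectors $q_y\in\mathbb R^{d-1}$, indexed by $y\in\{\pm1\}^n$, at mutual distance at least $1$. The points $o_y=x_0+(1,q_y)$ are at distance at least $1$ from each other and from $X$.

Let $\mu$ be uniform on $\{1,\dots,n\}$, and let $e_1,\dots,e_n$ be coordinate vectors. For orthogonal matrices $O_1,\dots,O_k$ chosen below, set

$$\ell(w,u)=\frac12+c_0r^\gamma\sum_{j=1}^k\phi\Big(\frac{w-x_j}r\Big)\langle O_je_u,w-x_j\rangle-c_0\sum_yy_u\,\phi(w-o_y).$$

All the supports are disjoint. The terms indexed by $j$ have gradient $O(c_0r^\gamma)$ and Hessian $O(c_0r^{\gamma-1})$. The gradient of their sum is therefore $\gamma$-Hölder with constant $O(c_0)$. The same holds for the sum over $y$. Thus $\ell\in\mathcal L_\gamma$ for a small absolute $c_0$.

*The method.* It first visits all of $X$. Let $m_u$ be the number of occurrences of $u$ in $S$. Since $\nabla\ell(x_j,u)=c_0r^\gamma O_je_u$, the method can compute

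$$\hat m_u=\frac n{c_0r^\gamma k}\sum_j\big\langle O_je_u,\nabla(\widehat{\mathcal R}_S+\xi')(x_j)\big\rangle=m_u+\eta_u,$$

where $\eta_u$ depends only on $\xi'$ and the matrices. For independent Haar matrices $O_j$, the cross terms vanish and

$$\mathbb E\,\eta_u^2\le s^2:=\frac{n^2\varepsilon^2}{c_0^2\,d\,kr^\alpha}.$$

Fix matrices for which $\frac1n\sum_u\mathbb E\eta_u^2\le s^2$. Let $h(x)$ be $x/(1+2s)$ clipped to $[-1,1]$. The method draws signs $y_u$ with conditional means $h(\hat m_u)$, and ends at $w_T=o_y$.

*The error.* We have $G_S(o_y)=\frac{c_0}n\sum_uy_u(m_u-1)$ and $\mathbb Em_u=1$. Let $m_u'$ be an independent copy of $m_u$. Since $h$ is nondecreasing and $\eta_u$ is independent of $m_u$,

$$\begin{aligned}\mathbb E[y_u(m_u-1)]&=\tfrac12\,\mathbb E\big[(m_u-m_u')\big(h(m_u+\eta_u)-h(m_u'+\eta_u)\big)\big]\\&\ge\mathbb P(m_u=0)\,\mathbb P(m_u=1)\,\frac{\mathbb P(|\eta_u|\le2s)}{1+2s}.\end{aligned}$$

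The first two probabilities are at least $1/4$ and $1/e$. By Chebyshev's inequality, the third averages at least $3/4$ over $u$. Therefore

$$\mathbb E\,G_S(w_T)\ge\frac{3c_0}{16e(1+2s)}\ge c\,\min\left\{1,\frac{\sqrt{d\,r^\alpha N_r(X)}}{n\varepsilon}\right\}.$$

Taking the supremum over $r$ completes the proof. ∎
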